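\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[pdfborder={0 0 0}]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{The Monge--Kantorovich Gap in the\\ Optimal Skorokhod Embedding Problem}
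\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much can be lost by forbidding external randomization in the optimal Skorokhod embedding problem, for a real Brownian motion started at zero and a centered target $\nu\neq\delta_0$ with finite variance. Beiglb\"ock, Nutz and Stebegg proved that nothing is lost if the reward is lower semicontinuous in time. For every atomless~$\nu$, we construct a closed set of stopped paths in which some randomized embedding stops with probability one, whereas every non-randomized embedding does so with probability zero. For general~$\nu$, the largest loss over Borel rewards with values in $[0,1]$ is exactly $\nu(\{0\})$ plus the mass of the atomless part of~$\nu$. The upper bound also shows that lower semicontinuity from one side suffices to exclude any loss. Finally, a non-randomized optimizer exists for all bounded Lipschitz rewards if and only if $\nu$ has finite support and no atom at the origin.
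\end{abstract}

\section{Introduction}

Let $B$ be a standard Brownian motion and let $\nu\neq\delta_0$ be a centered law on~$\R$ with finite variance. An embedding of $\nu$ is an integrable stopping time $\tau$ with $B_\tau\sim\nu$. Skorokhod's original construction~\cite{Sk} uses an independent random variable, while those of Dubins~\cite{Du} and many others use the Brownian path alone; see~\cite{Ob}. We write $\cR(\nu)$ for the set of embeddings that may be randomized and $\cT(\nu)$ for those that are not. Given an adapted reward $G_t=G((B_s)_{s\le t},t)\ge0$, let $\bS(G)$ and $\bS_\cT(G)$ be the suprema of $E[G_\tau]$ over these two sets.

In the transport approach of Beiglb\"ock, Cox and Huesmann~\cite{BCH}, these are the Kantorovich and the Monge problem, respectively. Beiglb\"ock, Nutz and Stebegg~\cite{BNS} proved that $\bS(G)=\bS_\cT(G)$ if $G$ is lower semicontinuous in time, a counterpart of the theorems of Ambrosio~\cite{Am} and Pratelli~\cite{Pr}. They also developed a complete duality theory for $\bS(G)$ which needs no regularity beyond measurability. Their example of a gap between the two values, found also in~\cite{GTT}, is the reward $\1_{\{t=0\}}$: by Blumenthal's law, only a randomized rule can fill an atom of $\nu$ at the origin immediately. One may therefore hope that the semicontinuity is needed only on account of that atom, or at least that a stopping time can always secure a fixed fraction of $\bS(G)$ when $\nu$ is, say, Gaussian. In this paper we determine how far the equality of the two values extends.

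Our first result is that the loss can be total. For \emph{every} atomless $\nu$, Theorem~\ref{th:gap} provides a \emph{closed} set $\Gamma$ of stopped paths such that
\[
  \bS(\1_\Gamma)=1 \qquad\text{and}\qquad \bS_\cT(\1_\Gamma)=0.
\]
For open sets the two values agree by~\cite{BNS}. The example rests on a randomized embedding whose terminal value determines the entire stopped path as well as the external random variable (Theorem~\ref{th:record}). Because the path can be read off the endpoint, the marginal constraint forces a competitor to use the same stopped paths. Because the random variable can be read off as well, a non-randomized competitor almost never finds one of them.

The second result is a matching upper bound. Let $\Delta(\nu)$ be the sum of $\nu(\{0\})$ and the mass of the atomless part of $\nu$. We prove that
\[
  \max\big\{\bS(G)-\bS_\cT(G):\ G \text{ Borel},\ 0\le G\le1\big\}=\Delta(\nu).
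\]
In particular, the regularity assumption of~\cite{BNS} can be dropped altogether if and only if $\nu$ is purely atomic and does not charge the origin. More precisely, Theorem~\ref{th:bound} bounds the loss by $\Delta(\nu)$ times the maximal height by which $G$ exceeds both of its one-sided lower limits in time. Thus there is no gap for right-continuous rewards, nor for left-continuous ones if $\nu(\{0\})=0$. The latter case uses that an embedding of an atomless law can be strictly preceded by another one with probability close to one, although the two have the same mean.

The third result concerns attainment. It was asked in~\cite{BCH} when optimizers of Monge type exist. Theorem~\ref{th:attain} settles the version of this question where the target is fixed and the reward is arbitrary: they exist for all bounded Lipschitz rewards if and only if $\nu$ has finite support and $\nu(\{0\})=0$. Targets that do not charge the origin therefore fall into three classes.
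\begin{center}
\begin{tabular}{l|c|c}
 & equal values for & Monge optimizer for all\\
 & all Borel rewards & bounded Lipschitz rewards\\ \hline
finite support & yes & yes\\
purely atomic, infinite support & yes & no\\
not purely atomic & no & no
\end{tabular}
\end{center}

The idea that a stopping level can encode a piece of the path is due to \cite[Example~6.19]{BCH}. There, a Borel isomorphism is applied to an initial segment to produce one particular absolutely continuous target, and a reward that is continuous in time, for which all optimizers are randomized. Here the target is prescribed, the whole path and the randomization are encoded, and the encoding must survive the passage to a closed set. In discrete time, Nutz, Wang and Zhang~\cite{NWZ} constructed martingales with given atomless marginals whose current state determines their history. Theorem~\ref{th:record} is a relative of their result for stopped Brownian motion, although our construction is closer to Dubins'~\cite{Du}.

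Section~\ref{se:main} fixes the setting and states the results. The main example is built in Section~\ref{se:record} and the upper bound is proved in Section~\ref{se:bound}. Section~\ref{se:attain} treats the existence of optimizers.

\section{The Two Primal Problems}\label{se:main}

Let $\Omega$ be the space of continuous paths $\omega:\R_+\to\R$ with $\omega_0=0$, with locally uniform convergence and coordinate process $B$. The Polish space $S$ of stopped paths consists of the pairs $(\omega|_{[0,t]},t)$, with the metric
\[
  d((f,s),(g,t))=|t-s|\vee\sup_{u\ge0}|f_{u\wedge s}-g_{u\wedge t}|.
\]
We write $X_t=(B|_{[0,t]},t)$, denote the path of length zero by $o$, and let $e(f,t)=f_t$ be the endpoint map. A \emph{reward} is a Borel function $G:S\to[0,\infty)$, and $G_t:=G(X_t)$. We fix a countable base $(O_i)$ of $S$ consisting of open balls.

On $\Omega\times[0,1]$, let $P$ be the product of the Wiener and Lebesgue measures and let $U$ be the second coordinate. Let $\F$ be the usual augmentation of the filtration of $B$, and $\bar\F$ that of the filtration in which $U$ is also known at time zero. All $\bar\F$-martingales have continuous versions, and the stopping times of both filtrations are predictable. In particular, they are a.s.\ equal to stopping times of the corresponding raw filtrations~\cite[IV.78]{DM}. We write $\Law(Y;D)=P(\{Y\in\cdot\}\cap D)$ and denote the convex order by $\le_c$.

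Throughout, $\nu\neq\delta_0$ is centered with finite second moment. Let $\cR(\nu)$ be the set of $\bar\F$-stopping times $\rho$ with $E[\rho]<\infty$ and $B_\rho\sim\nu$, and let $\cT(\nu)$ be the subset of $\F$-stopping times, also called \emph{non-randomized}. Set
\[
  \bS(G)=\sup_{\rho\in\cR(\nu)}E[G_\rho],\qquad \bS_\cT(G)=\sup_{\tau\in\cT(\nu)}E[G_\tau].
\]
The laws of $(B,\rho)$ for $\rho\in\cR(\nu)$ are the randomized embeddings of~\cite{BCH,BNS}, and each of them can be realized by a $\rho$ that is nondecreasing in $U$; see \cite[Theorem~3.8]{BCH}. Adding further independent random variables to $\bar\cF_0$ does not enlarge this set of laws, and we do so freely. Statements about uniqueness and extreme points refer to the laws of $X_\rho$. These form a weakly compact convex set of measures on $S$ by \cite[Theorem~3.14]{BCH}.

Let $\cA$ be the set of atoms of $\nu$ and
\[
  \Delta(\nu)=\nu(\{0\})+\nu(\R\setminus\cA).
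\]

\begin{theorem}\label{th:gap}
There exists a Borel set $\Gamma\subseteq S$ such that
\[
  \bS(\1_\Gamma)=\Delta(\nu)\qquad\text{and}\qquad\bS_\cT(\1_\Gamma)=0.
\]
If $\nu$ is atomless, so that $\Delta(\nu)=1$, then $\Gamma$ can be chosen closed.
\end{theorem}

To state the converse, we associate with a reward $G$ the processes
\[
  G^\ell_t=\liminf_{s\to t,\,s<t}G_s,\qquad G^r_t=\liminf_{s\to t,\,s>t}G_s,\qquad H_t=\big(G_t-G^\ell_t\vee G^r_t\big)^+,
\]
where $G^\ell_0:=0$. They are universally measurable on $\Omega\times\R_+$ and progressive for~$\F$; see \cite[IV.33]{DM}. One may think of $H_t$ as the height of the spike of $G$ at time~$t$.

\begin{theorem}\label{th:bound}
For every reward $G$ and every $\rho\in\cR(\nu)$,
\begin{equation}\label{eq:bound}
  \bS_\cT(G)\ge E\big[G_\rho-H_\rho\1_{\{\rho=0\}\cup\{B_\rho\notin\cA\}}\big].
\end{equation}
In particular, if $H\le h$ for a constant $h$, then $\bS(G)\le\bS_\cT(G)+h\,\Delta(\nu)$.
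\end{theorem}

The second assertion follows from the first because the event in~\eqref{eq:bound} has probability at most $\Delta(\nu)$. The next statement is immediate from the two theorems; part~(ii) contains \cite[Theorem~2.3]{BNS}.

\begin{corollary}\label{co:sharp}
\textup{(i)} The maximum of $\bS(G)-\bS_\cT(G)$ over all rewards $G\le1$ is $\Delta(\nu)$. The two values agree for all rewards if and only if $\nu$ is purely atomic and $\nu(\{0\})=0$.

\textup{(ii)} For any $\nu$, we have $\bS(G)=\bS_\cT(G)$ whenever $G_t\le G^\ell_t\vee G^r_t$ for all $t\ge0$. If $\nu(\{0\})=0$, the condition is needed only for $t>0$.
\end{corollary}

For continuous rewards the values always agree, but the supremum over $\cT(\nu)$ need not be attained.

\begin{theorem}\label{th:attain}
The following are equivalent:
\begin{enumerate}
\item $\nu$ has finite support and $\nu(\{0\})=0$,
\item every extreme point of $\cR(\nu)$ is non-randomized,
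\item $\bS(G)$ is attained in $\cT(\nu)$ for every bounded upper semicontinuous reward,
\item $\bS(G)$ is attained in $\cT(\nu)$ for every bounded Lipschitz reward.
\end{enumerate}
If $\nu$ is atomless, there is a bounded Lipschitz reward with a unique optimizer $\rho\in\cR(\nu)$ such that the conditional law of $\rho$ given $B$ is a.s.\ atomless.
\end{theorem}

\section{An Embedding Whose Endpoint Records the Path}\label{se:record}

Let $S^*\subseteq S$ be the Borel set of stopped paths that are not constant on any interval of positive length. Almost surely, $X_t\in S^*$ for all $t$.

\begin{theorem}\label{th:record}
There exist $\rho\in\cR(\nu)$ and a Borel set $R\subseteq\R\setminus(\cA\cup\{0\})$ with $\nu(R)=\nu(\R\setminus\cA)$ such that the following hold.
\begin{enumerate}
\item There is a Borel function $\phi$ with $U=\phi(B_\rho)$ a.s.\ on $\{B_\rho\in R\}$.
\item If $\Sigma\subseteq S$ denotes the topological support of $\Law(X_\rho)$, then the endpoint map $e$ is injective on $\Sigma^*:=\Sigma\cap S^*\cap e^{-1}(R)$.
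\end{enumerate}
\end{theorem}

We postpone the construction and first explain why it produces a gap.

\begin{proposition}\label{pr:miss}
Let $\rho,R,\Sigma^*$ be as in Theorem~\ref{th:record}.
\begin{enumerate}
\item Every $\rho'\in\cR(\nu)$ satisfies $\Law(X_{\rho'})\le\Law(X_\rho)$ on $\Sigma^*$.
\item If $\tau$ is an a.s.\ finite $\F$-stopping time and $\Law(B_\tau)\ll\nu$ on $R$, then $P\{X_\tau\in\Sigma^*\}=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $C\subseteq\Sigma^*$ be Borel. As $e$ is injective on $\Sigma^*$, the set $e(C)\subseteq R$ is Borel by the Lusin--Souslin theorem. Since $X_\rho\in\Sigma^*$ a.s.\ on $\{B_\rho\in R\}$, injectivity also gives
\begin{equation}\label{eq:inj}
  \nu(e(C))=P\{X_\rho\in C\}.
\end{equation}
Now (i) follows from $P\{X_{\rho'}\in C\}\le P\{B_{\rho'}\in e(C)\}=\nu(e(C))$.

For (ii), we may assume that $\tau$ is a stopping time of the raw filtration. Consider the Borel set $C=\{(f,t)\in\Sigma^*:\tau(f_{\cdot\wedge t})=t\}$. By Galmarino's test, $X_t\in C$ if and only if $X_t\in\Sigma^*$ and $t=\tau$. Hence
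\[
  P\{X_\rho\in C\}\le P\{\rho=\tau,\ B_\rho\in R\}\le P\{U=\phi(B_\tau)\}=0,
\]
because $U$ is uniform and independent of $B_\tau$. By~\eqref{eq:inj}, $e(C)$ is $\nu$-null, and thus $P\{X_\tau\in\Sigma^*\}=P\{X_\tau\in C\}\le P\{B_\tau\in e(C)\}=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gap}]
If $\nu$ is atomless, take the closed set $\Gamma=\Sigma$. Then $X_\rho\in\Gamma$ a.s. Any $\tau\in\cT(\nu)$ satisfies $X_\tau\in S^*$ and $B_\tau\in R$ a.s., so that $P\{X_\tau\in\Gamma\}=P\{X_\tau\in\Sigma^*\}=0$.

In general, apply Theorem~\ref{th:record} to the centered law $\nu'=\nu(\,\cdot\,|\,\R\setminus\{0\})$ and put $\Gamma=\Sigma^*\cup\{o\}$. Toss an independent coin, stop at time zero with probability $\nu(\{0\})$, and otherwise use $\rho\in\cR(\nu')$. This embeds $\nu$ and stops in $\Gamma$ with probability $\nu(R\cup\{0\})=\Delta(\nu)$. No embedding does better, since $e(\Gamma)\subseteq R\cup\{0\}$. On the other hand, any $\tau\in\cT(\nu)$ is a.s.\ positive by Blumenthal's law, and it misses $\Sigma^*$ by Proposition~\ref{pr:miss}(ii) as $\nu\ll\nu'$ on $R$.
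\end{proof}

\begin{remark}\label{rk:gap}
(a) By inner regularity, $\Gamma$ has compact subsets $K$ with $\bS(\1_K)$ arbitrarily close to $\Delta(\nu)$, while $\bS_\cT(\1_K)=0$. So the constant in Corollary~\ref{co:sharp} cannot be improved for upper semicontinuous rewards. If $\nu(\{0\})=0$, we can take $o\notin K$, and then the reward vanishes up to a positive deterministic time.

(b) Let $\nu$ be atomless. By Theorem~\ref{th:record}(i), the conditional law of $\rho$ given $B$ is a.s.\ atomless. A subset of $\R$ has only countably many points that are isolated from at least one side, so $\rho$ is a.s.\ a two-sided accumulation point of $\{t:X_t\in\Sigma\}$. Hence~\eqref{eq:bound} fails for $G=\1_\Sigma$ if the lower limit in either $G^\ell$ or $G^r$ is replaced by an upper limit.

(c) For the same $\nu$ and $G$, the constant pair $(M,\psi)=(0,1)$ solves the dual problem of~\cite{BNS}, and $\Sigma$ characterizes optimality in the sense of the monotonicity principle proved there. Thus a closed contact set may be missed almost surely by all non-randomized embeddings.
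\end{remark}

\subsection{Proof of Theorem~\ref{th:record}}

Let $F_\nu$ be the distribution function of $\nu$ and $q:(0,1)\to\R$ its quantile function. For $K\subseteq(0,1)$ with Lebesgue measure $|K|>0$, we call $m(K)=|K|^{-1}\int_Kq$ the \emph{mean} of $K$. As in Dubins' embedding, the Brownian motion will move between the means of a shrinking sequence of intervals. At each step we ask a question about the past or about $U$, and reserve disjoint parts of the current interval for the two answers. The parts are supplied by the following lemma; the middle one corresponds to the shadow of an atom in~\cite{BJ}.

\begin{lemma}\label{le:split}
Let $I=(l,r)\subseteq(0,1)$ and $p\in(0,1)$. Up to finitely many points, $I$ is the disjoint union of sets $K_0,K_1$ with $|K_1|=p|I|$ and $m(K_0)=m(K_1)=m(I)$, each of which is an open interval or the union of two disjoint open intervals with different means.
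\end{lemma}

\begin{proof}
If $q$ is constant on $I$, cut $I$ at one point. Otherwise the convex function $Q(v)=\int_l^v(q-m(I))$ vanishes at $l$ and $r$ and is strictly negative in between. With $s=p|I|$, the continuous function $a\mapsto Q(a+s)-Q(a)$ is negative at $l$ and positive at $r-s$, so it has a zero $a\in(l,r-s)$. Take $K_1=(a,a+s)$ and $K_0=(l,a)\cup(a+s,r)$. As $Q(a)=Q(a+s)<0$, the means of the two components of $K_0$ lie strictly on either side of $m(I)$.
\end{proof}

\emph{Step 1: Construction.} Enumerate all pairs $(i,j)$ of nonnegative integers as $(i(n),j(n))$, $n=1,3,5,\dots$, in such a way that $j(n)\le n$. We define integrable $\bar\F$-stopping times $0=\sigma_0\le\sigma_1\le\cdots$ and random open intervals $(0,1)=J_0\supseteq J_1\supseteq\cdots$. The interval $J_n$ will be $\bar\cF_{\sigma_n}$-measurable with values in a finite family $\cI_n$ of disjoint intervals, and
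\begin{equation}\label{eq:ind}
  B_{\sigma_n}=m(J_n),\qquad P\{J_n=I\}=|I|\quad\text{for }I\in\cI_n.
\end{equation}
Given these objects up to index $n$, define the $\bar\cF_{\sigma_n}$-measurable answer
\[
  Y_n=\begin{cases}\text{the $(n/2+1)$-th binary digit of $U$}, & n\text{ even},\\[2pt]
  \1_{O_{i(n)}}(X_{\sigma_{j(n)}}), & n\text{ odd}.\end{cases}
\]
Fix $I\in\cI_n$ and let $p=P\{Y_n=1\,|\,J_n=I\}$. On $\{J_n=I\}$, set $K=I$ if $p\in\{0,1\}$, and otherwise set $K=K_{Y_n}$ with the sets of Lemma~\ref{le:split}. Let $\sigma_{n+1}$ be the first time $t\ge\sigma_n$ at which $B_t$ equals the mean of a component of $K$, and let $J_{n+1}$ be that component.

Each value of $K$ occurs with probability $|K|$, and $B_{\sigma_n}=m(K)$ is the average of the means of its components, weighted by length. By the strong Markov property, a component $I'$ is selected with conditional probability $|I'|/|K|$. This proves~\eqref{eq:ind} for $n+1$. The construction has the following properties, almost surely.
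\begin{itemize}
\item[(a)] $Y_n$ is a function of $J_{n+1}$.
\item[(b)] $|J_{n+1}|\le|J_n|/2$ for even $n$. Indeed, $J_n$ depends only on $B$ and the digits used earlier, so that $p=1/2$.
\item[(c)] $B_t\in[\inf q(J_n),\sup q(J_n)]$ for $t\in[\sigma_n,\sigma_{n+1}]$.
\end{itemize}

\emph{Step 2: The limit embeds $\nu$.} By (b), the closures of the $J_n$ shrink to a point $V$, which is uniformly distributed by~\eqref{eq:ind}. Let $N\subseteq[0,1]$ be the countable set consisting of the discontinuities of $q$ and the endpoints of all intervals in $\bigcup_n\cI_n$. Almost surely $V\notin N$, so that $V\in J_n$ for all $n$ and $m(J_n)\to q(V)$. By Jensen's inequality, $E[\sigma_n]=E[m(J_n)^2]\le\int q^2$. Hence $\rho:=\lim\sigma_n$ is integrable and $B_\rho=q(V)\sim\nu$.

\emph{Step 3: The endpoint determines $U$.} Recall that $F_\nu(q(v)-)\le v\le F_\nu(q(v))$. For $x\notin\cA$, it follows that
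\begin{equation}\label{eq:quant}
  q(v_k)\to x\quad\text{implies}\quad v_k\to F_\nu(x).
\end{equation}
In particular, $V=F_\nu(B_\rho)$ a.s.\ on $\{B_\rho\notin\cA\}$. Therefore
\[
  R:=\{x\notin\cA\cup\{0\}:\ F_\nu(x)\notin N\}
\]
satisfies $\nu(R)=\nu(\R\setminus\cA)$. Moreover, $V$ determines all $J_n$, and then by~(a) all digits of $U$. This proves~(i).

\emph{Step 4: The endpoint determines the path within the support.} Let $z=(f,t)\in\Sigma^*$, $x=f_t$ and $v=F_\nu(x)$. As $v\notin N$, it lies in some $I_n\in\cI_n$ for each $n$. Let $y_n$ be the value of $Y_n$ associated with $I_{n+1}$ by~(a). We show that $z$ is determined by the sequence $(y_n)$, which depends only on $x$.

Since $z\in\Sigma$, there are sample points $w_k$, at which all of the above almost sure statements hold, such that $X_\rho(w_k)\to z$. By~\eqref{eq:quant}, $V(w_k)\to v$. The intervals being open, for each $n$ we have $J_n(w_k)=I_n$ and $Y_n(w_k)=y_n$ for large $k$. Along a subsequence, $\sigma_j(w_k)\to s_j\in[0,t]$ for every $j$, and then
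\[
  X_{\sigma_j}(w_k)\to z_j:=(f|_{[0,s_j]},s_j).
\]
If $n$ is odd and $(i,j)=(i(n),j(n))$, we conclude that $z_j\in\overline{O_i}$ if $y_n=1$ and $z_j\notin O_i$ if $y_n=0$. For fixed $j$, at most one point of $S$ satisfies these conditions for all $i$, because for two distinct points there is an $O_i$ which contains the first and whose closure omits the second. Thus $(y_n)$ determines every $z_j$.

By (c), the values of $f$ on $(s_j,t)$ lie in $[\inf q(I_j),\sup q(I_j)]$. These intervals shrink to a point because $q$ is continuous at $v$. So $f$ is constant on $[\sup_js_j,t]$, and $z\in S^*$ forces $t=\sup_js_j$. Hence $z=\lim z_j$, which proves~(ii). \qed

\section{Removing the Randomization}\label{se:bound}

Theorem~\ref{th:bound} is the combination of two propositions. The first removes the randomization at the price of a short delay, which can be avoided at the atoms of $\nu$. Given a reward $G$, define
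\[
  \tilde G_t=\begin{cases}G_t & \text{if $t>0$ and $B_t\in\cA$},\\ G_t\wedge G^r_t & \text{otherwise}.\end{cases}
\]

\begin{proposition}\label{pr:forward}
If $G\le1$ is a reward and $\rho\in\cR(\nu)$, then $\bS_\cT(G)\ge E[\tilde G_\rho]$.
\end{proposition}

The second shows that away from the atoms, an embedding can also be moved backward in time.

\begin{proposition}\label{pr:backward}
Let $\rho\in\cR(\nu)$, let $L\in\bar\cF_\rho$ be a subset of $\{B_\rho\notin\cA\}$ and let $0<\eps<1/2$. After adding an independent random variable to $\bar\cF_0$, there exists $\rho'\in\cR(\nu)$ such that, outside an event of probability at most $4\eps$,
\[
  \rho-\eps<\rho'<\rho\quad\text{on }L\qquad\text{and}\qquad\rho'=\rho\quad\text{on }L^c.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:bound}]
Replacing $G$ by $G\wedge n$ replaces $G-H=G\wedge(G^\ell\vee G^r)$ by $(G-H)\wedge n$. By monotone convergence and scaling, we may thus assume $G\le1$. Apply Proposition~\ref{pr:backward} with $L=\{B_\rho\notin\cA,\ G^\ell_\rho>\tilde G_\rho\}$. When $\rho-\eps<\rho'<\rho$, we have
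\[
  \tilde G_{\rho'}\ge g_\eps:=\inf\{G_s:\ s\ge0,\ \rho-\eps<s<\rho\}.
\]
Proposition~\ref{pr:forward} applied to $\rho'$ yields $\bS_\cT(G)\ge E[\tilde G_\rho\1_{L^c}+g_\eps\1_L]-4\eps$. As $\eps\to0$, the integrand increases to $\tilde G_\rho$ on $\{B_\rho\in\cA\}$ and to $\tilde G_\rho\vee G^\ell_\rho\ge G_\rho-H_\rho$ on $\{B_\rho\notin\cA\}$. Since $\tilde G_0=G_0-H_0$, this gives~\eqref{eq:bound}.
\end{proof}

In both propositions we first construct a stopping time that only approximately embeds $\nu$, and then repair it as follows.

\begin{lemma}\label{le:complete}
Let $\sigma$ be an integrable $\bar\F$-stopping time and $D\in\bar\cF_\sigma$. If
\[
  \Law(B_\sigma)\le_c\nu\qquad\text{and}\qquad\Law(B_\sigma;D)\le\nu,
\]
there exists $\tau\in\cR(\nu)$ with $\tau\ge\sigma$ and $\tau=\sigma$ on $D$. If $\sigma$ is an $\F$-stopping time and $D\in\cF_\sigma$, we can take $\tau\in\cT(\nu)$.
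\end{lemma}

\begin{proof}
We may assume $P(D)<1$. Subtracting $\Law(B_\sigma;D)$ from both sides of the convex order, we see that
\[
  \mu:=\Law(B_\sigma\,|\,D^c)\ \le_c\ \mu':=\big(\nu-\Law(B_\sigma;D)\big)/P(D^c).
\]
For square-integrable laws $\mu\le_c\mu'$, the Chacon--Walsh construction stops a Brownian motion with initial law $\mu$ in the law $\mu'$, at an integrable stopping time of its own filtration~\cite{CW,Co}. Apply this to $B_{\sigma+\cdot}$ on $D^c$.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:forward}}

Let $T_\eta$ be the exit time of $B$ from $(-\eta,\eta)$. In the absence of a marginal constraint, the classical purification argument of~\cite{DWW} applies.

\begin{lemma}\label{le:purify}
Let $\eta,\eps>0$, let $T$ be an a.s.\ finite $\F$-stopping time and let $\rho$ be an $\bar\F$-stopping time with $T_\eta\le\rho\le T$. Given bounded universally measurable functions $Z^1,\dots,Z^k$ on $\Omega\times\R_+$, not necessarily adapted, there is an $\F$-stopping time $\sigma$ with $T_\eta\le\sigma\le T$ and $|E[Z^i_\sigma]-E[Z^i_\rho]|<\eps$ for all $i$.
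\end{lemma}

\begin{proof}
For a raw version of $\rho$ and almost all $u$, the section $\rho(\cdot,u)$ is an $\F$-stopping time between $T_\eta$ and $T$. By Fubini's theorem and the law of large numbers, there are finitely many such sections $\tau_1,\dots,\tau_n$ for which $n^{-1}\sum_jE[Z^i_{\tau_j}]$ differs from $E[Z^i_\rho]$ by less than $\eps$, for all $i$. The $\sigma$-field $\cF_{T_\eta}$ is atomless. Lyapunov's convexity theorem therefore yields a partition $C_1,\dots,C_n\in\cF_{T_\eta}$ on whose elements the vector measure $C\mapsto(E[Z^i_{\tau_j}\1_C])_{i,j}$ takes equal values. Set $\sigma=\tau_j$ on $C_j$.
\end{proof}

We turn to the proof of the proposition.

\emph{Step 1: Making room in the convex order.} Let $J$ be the smallest interval with $\nu(J)=1$ and choose $a_n<0<b_n$ with $[a_n,b_n]\uparrow J$. Then
\[
  \eps_n:=\frac1{2n}\min\big\{\nu((-\infty,a_n]),\ \nu([b_n,\infty))\big\}>0.
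\]
Let $T^n$ be the hitting time of $\{a_n,b_n\}$. The uniformly integrable martingale $B_{\cdot\wedge\rho}$ stays in $J$ and does not reach an endpoint of $J$ before $\rho$, so that $P\{\rho\le T^n\}\to1$.

Write $c(x)=\int(y-x)^+\nu(dy)$ and note that $c(0)>0$. Choose $\eta_n\downarrow0$ with $0<\eta_n<|a_n|\wedge b_n$, small enough that $\eta_n\le c(\eta_n)/(2n)$ and that the same holds for the reflection of $\nu$. Using an independent coin, let
\[
  \rho_n=\begin{cases}T_{\eta_n} & \text{with probability }1/n,\\ (\rho\vee T_{\eta_n})\wedge T^n & \text{with probability }1-1/n.\end{cases}
\]
Then
\begin{equation}\label{eq:rhon}
  P\{\rho_n\neq\rho,\ \rho>0\}\to0\qquad\text{and}\qquad\rho_n=T_{\eta_n}\ \text{ on }\{\rho=0\}.
\end{equation}
Either $|B_{\rho_n}|=\eta_n$, or the coin selects the second case and $\rho_n=\rho\wedge T^n$. For $x\ge0$, Jensen's inequality thus gives
\[
  E[(B_{\rho_n}-x)^+]\le\big(1-\tfrac1n\big)c(x)+(\eta_n-x)^+\le\big(1-\tfrac1{2n}\big)c(x).
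\]
Suppose that $\sigma\le T^n$ is a stopping time and that the distribution functions of $B_\sigma$ and $B_{\rho_n}$ differ by at most $\eps_n$ everywhere. Both laws live on $[a_n,b_n]$, and $c(x)\ge(b_n-x)^+\nu([b_n,\infty))$. Hence
\[
  E[(B_\sigma-x)^+]\le\big(1-\tfrac1{2n}\big)c(x)+\eps_n(b_n-x)^+\le c(x),\qquad x\ge0.
\]
Symmetrically, $E[(x-B_\sigma)^+]\le\int(x-y)^+\nu(dy)$ for $x\le0$. As $B_\sigma$ is centered, we conclude that $\Law(B_\sigma)\le_c\nu$. As in the Glivenko--Cantelli theorem, the hypothesis on $\sigma$ holds once the two laws are sufficiently close on a suitable finite family of open and closed half-lines.

\emph{Step 2: Purification.} Fix $\delta>0$ and a finite set $\cA_0\subseteq\cA$, and consider the universally measurable functions
\[
  Y^\delta_t=\inf_{t\le s\le t+\delta}G_s,\qquad Z_t=G_t\1_{\{B_t\in\cA_0\}}+Y^\delta_t\1_{\{B_t\notin\cA_0\}}.
\]
Apply Lemma~\ref{le:purify} to $\rho_n$, with errors tending to zero sufficiently fast. As test functions use $Z$, the function $B^2\wedge(a_n^2\vee b_n^2)$, the indicators $\1_{\{B=x\}}$ for $x\in\cA_0$, and the indicators of $B$ lying in the half-lines of Step~1. We obtain $\F$-stopping times $T_{\eta_n}\le\sigma_n\le T^n$ with $\Law(B_{\sigma_n})\le_c\nu$ and
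\begin{gather}
  \limsup_nP\{B_{\sigma_n}=x\}\le\nu(\{x\}),\quad x\in\cA_0,\label{eq:atoms}\\
  \liminf_nE[B_{\sigma_n}^2]\ge\textstyle\int x^2\,\nu(dx),\label{eq:var}\\
  \liminf_nE[Z_{\sigma_n}]\ge E\big[Z_\rho\1_{\{\rho>0\}}+Y^{2\delta}_0\1_{\{\rho=0\}}\big].\label{eq:Z}
\end{gather}
Indeed, these relations hold for $\rho_n$ by~\eqref{eq:rhon}. For the first, note that $\pm\eta_n\notin\cA_0$ eventually. The second is Fatou's lemma, and the third uses that $Z_t\ge Y^{2\delta}_0$ for $t\le\delta$.

\emph{Step 3: Repair.} Since $\cF_{\sigma_n}$ is atomless, it contains a set $D_n\subseteq\{B_{\sigma_n}\in\cA_0\}$ with
\[
  P(D_n\cap\{B_{\sigma_n}=x\})=P\{B_{\sigma_n}=x\}\wedge\nu(\{x\}),\qquad x\in\cA_0.
\]
Lemma~\ref{le:complete} provides $\tau_n\in\cT(\nu)$ with $\tau_n\ge\sigma_n$ and equality on $D_n$. We have $G_{\tau_n}\ge Z_{\sigma_n}$ outside the two events $\{B_{\sigma_n}\in\cA_0\}\setminus D_n$ and $\{\tau_n>\sigma_n+\delta\}$. The probability of the first tends to zero by~\eqref{eq:atoms}. So does that of the second, because $E[\tau_n-\sigma_n]=\int x^2\,\nu(dx)-E[B_{\sigma_n}^2]\to0$ by~\eqref{eq:var}. Therefore $\bS_\cT(G)$ dominates the right-hand side of~\eqref{eq:Z}. Letting $\delta\downarrow0$ and then $\cA_0\uparrow\cA$, that expression converges to $E[\tilde G_\rho]$. \qed

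\subsection{Proof of Proposition~\ref{pr:backward}}

Shortly before time $\rho$, the Brownian motion passes through levels at which other paths will stop. We place stopping mass at these passage times, with weights chosen to reproduce the required law. The total mass placed on a given path is then correct only on average, and this is remedied by mixing over many scales.

\emph{Step 1: Conditioning shortly before $\rho$.} Note that $\rho>0$ a.s.\ on $L$, since $P\{\rho=0\}>0$ implies $0\in\cA$. By predictability, there are stopping times $\rho_k^0\uparrow\rho$ with $\rho_k^0<\rho$ on $\{\rho>0\}$. Let
\[
  \rho_k=\rho\wedge\inf\{t\ge\rho_k^0:\ B_t\in2^{-n_k}\mathbb{Z}\},
\]
with $n_k$ so large that $P(L\cap\{\rho_k=\rho\})\le1/k$. Let $(Z_i)$ be a sequence of bounded random variables that is dense in $L^2(\bar\cF_\rho)$. By the continuity of martingales, $E[Z_i|\bar\cF_{\rho_k}]\to Z_i$ in $L^2$. Choose a countable partition $\cC_k\subseteq\bar\cF_{\rho_k}$ of $\{\rho_k<\rho\}$ such that on each cell, $B_{\rho_k}$ is constant and the variables $E[Z_i|\bar\cF_{\rho_k}]$, $i\le k$, oscillate by at most $1/k$.

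\emph{Step 2: Placing mass at one scale.} Fix $k$ and put $\theta_x=\inf\{t\ge\rho_k:B_t=x\}$. Let $C\in\cC_k$ satisfy $P(L\cap C)>0$. The measure $\Law(B_\rho;L\cap C)$ is atomless. Let $\beta_C$ be obtained from it by removing the fraction $\eps$ of its mass from each tail. We claim that
\begin{equation}\label{eq:hit}
  \pi_C(x):=P(C\cap\{\theta_x<\rho\})\ge\eps P(L\cap C)\qquad\text{for $\beta_C$-a.e.\ }x.
\end{equation}
Let $x_C$ be the value of $B_{\rho_k}$ on $C$. If $x\ge x_C$, then $\theta_x<\rho$ holds on $C\cap\{B_\rho>x\}$ by continuity of the paths. If $x\le x_C$, it holds on $C\cap\{B_\rho<x\}$. By the definition of $\beta_C$, both events have probability at least $\eps P(L\cap C)$, as claimed.

Summing over these cells, define the adapted, right-continuous and nondecreasing process
\[
  \Lambda^k_t=\sum_C\1_C\int\1_{\{\theta_x\le t,\ \theta_x<\rho\}}\,\frac{\beta_C(dx)}{\pi_C(x)}.
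\]
The measure $d\Lambda^k$ is carried by $[\rho_k^0,\rho)$, and its mass $\Lambda^k_\infty$ is $\bar\cF_\rho$-measurable and bounded by $1/\eps$ due to~\eqref{eq:hit}. As $B_{\theta_x}=x$, Fubini's theorem shows that for Borel $f\ge0$,
\begin{equation}\label{eq:Lambda}
  E\int f(B_t)\,d\Lambda^k_t=\sum_C\beta_C(f)\le E[f(B_\rho)\1_L].
\end{equation}
In the same way, $E[\Lambda^k_\infty\1_C]=(1-2\eps)P(L\cap C)$ for every $C\in\cC_k$.

\emph{Step 3: Mixing the scales.} The variables $\Theta_k=\Lambda^k_\infty-(1-2\eps)\1_L$ are uniformly bounded and integrate to zero over each cell of $\cC_k$. Moreover, $E[|\Theta_k|\1_{\{\rho_k=\rho\}}]\le1/k$. On $\{\rho_k<\rho\}$, the $L^1$-distance from $Z_i$ to the functions that are constant on cells tends to zero by Step~1. Hence $E[Z_i\Theta_k]\to0$ for all $i$; that is, $\Theta_k\to0$ weakly in $L^2(\bar\cF_\rho)$.

Choose $k_0$ with $P\{\rho-\rho^0_{k_0}\ge\eps\}\le\eps$. By Mazur's lemma, there is a finite convex combination $\Lambda$ of the processes $\Lambda^k$, $k\ge k_0$, such that $E|\Lambda_\infty-\1_L|\le3\eps$. With a new independent uniform variable $U'$, set
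\[
  \sigma=\rho\wedge\inf\{t\ge0:\ \Lambda_t>U'\}.
\]
Then $\rho^0_{k_0}\le\sigma\le\rho$ and $\{\sigma<\rho\}=\{U'<\Lambda_\infty\}$. The symmetric difference of this event and $L$ has probability $E|\Lambda_\infty\wedge1-\1_L|\le3\eps$. By~\eqref{eq:Lambda},
\[
  E[f(B_\sigma)\1_{\{\sigma<\rho\}}]=E\int f(B_t)\,d(\Lambda_t\wedge1)\le E[f(B_\rho)\1_L].
\]
Thus the event $D=\{\sigma<\rho\}\cup(\{\sigma=\rho\}\setminus L)\in\bar\cF_\sigma$ satisfies $\Law(B_\sigma;D)\le\nu$. Also $\Law(B_\sigma)\le_c\nu$ since $\sigma\le\rho$. Lemma~\ref{le:complete} yields $\rho'\in\cR(\nu)$ with $\rho'=\sigma$ on $D$. It has the required properties outside the above symmetric difference and the event $\{\rho-\rho^0_{k_0}\ge\eps\}$. \qed

\section{Existence of Non-Randomized Optimizers}\label{se:attain}

We say that $\Sigma\subseteq S$ \emph{carries} a stopping time $\rho$ if $X_\rho\in\Sigma$ a.s. The remaining ingredient for Theorem~\ref{th:attain} is the following example.

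\begin{proposition}\label{pr:countable}
If $\nu$ has infinitely many atoms, there is a closed set $\Sigma\subseteq S$ that carries an element of $\cR(\nu)$ but no element of $\cT(\nu)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:attain}]
(i)$\Rightarrow$(ii). Choose $\eta>0$ with $\nu([-\eta,\eta])=0$; then every embedding exceeds $T_\eta$. Let $\rho\in\cR(\nu)\setminus\cT(\nu)$, without loss of generality nondecreasing in $U$. The stopping times $\rho'=\rho(B,U/2)$ and $\rho''=\rho(B,(1+U)/2)$ satisfy $T_\eta\le\rho'\le\rho''$, and they differ with positive probability. Hence $w=E[\rho''-\rho'|\cF_{T_\eta}]\ge0$ is not a.s.\ zero. The bounded $\cF_{T_\eta}$-measurable variables that vanish on $\{w=0\}$ form an infinite-dimensional space. It therefore contains some $h\neq0$ with $|h|\le1/2$ which satisfies the finitely many conditions
\[
  E\big[h\,(\1_{\{B_{\rho''}=x\}}-\1_{\{B_{\rho'}=x\}})\big]=0,\qquad x\in\cA.
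\]
With an independent uniform $U'$, let $\rho_\pm=\rho''$ if $U'\le1/2\pm h$ and $\rho_\pm=\rho'$ otherwise. Then $\rho_\pm\in\cR(\nu)$, and the average of the laws of $X_{\rho_\pm}$ is the law of $X_\rho$. These two laws differ, because $h$ is a function of $X_{T_\eta}$ and $E[h\rho_+]-E[h\rho_-]=2E[h^2w]>0$. So $\rho$ is not extreme.

(ii)$\Rightarrow$(iii) is Bauer's maximum principle, and (iii)$\Rightarrow$(iv) is trivial.

(iv)$\Rightarrow$(i). Suppose that (i) fails. It suffices to find a closed set $\Sigma$ that carries an element of $\cR(\nu)$ and none of $\cT(\nu)$. Indeed, the optimizers for the Lipschitz reward
\begin{equation}\label{eq:lip}
  G=(1-\dist(\cdot,\Sigma))^+
\end{equation}
are then exactly the embeddings carried by $\Sigma$. If $\nu(\R\setminus\cA)>0$, take $\Sigma$ from Theorem~\ref{th:record}. Any $\tau\in\cT(\nu)$ carried by $\Sigma$ would stop in $\Sigma^*$ with probability $\nu(R)>0$, contradicting Proposition~\ref{pr:miss}(ii). If $\cA$ is infinite, use Proposition~\ref{pr:countable}. In the remaining case, $\nu$ has finite support and $0<\nu(\{0\})<1$. Then $\Sigma=\{o\}\cup e^{-1}(\cA\setminus\{0\})$ carries an embedding that stops at time zero with probability $\nu(\{0\})$, but no $\tau\in\cT(\nu)$, as $\tau>0$ a.s.

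Finally, let $\nu$ be atomless and take $\rho,\Sigma$ from Theorem~\ref{th:record}. Any optimizer $\rho'$ for~\eqref{eq:lip} is carried by $\Sigma^*$, so that $\Law(X_{\rho'})=\Law(X_\rho)$ by Proposition~\ref{pr:miss}(i). The conditional law of $\rho$ is atomless by Remark~\ref{rk:gap}(b).
\end{proof}

\subsection{Proof of Proposition~\ref{pr:countable}}

A countably valued endpoint cannot record the path. Instead, each of infinitely many small atoms will test the stopping rule against one continuous function, and together these tests exclude all non-randomized rules.

\emph{Step 1: The tests.} After a reflection if necessary, $\nu$ has a strictly increasing sequence of nonzero atoms. Let $a<b<c$ be its first three terms, and put
\[
  \eps=\nu(\{a\})\wedge\nu(\{c\}),\qquad p=\nu(\{b\})/(1-\eps)\in(0,1).
\]
Choose $b'$ with $pb+(1-p)b'=0$ and let $\sigma$ be the hitting time of $\{b,b'\}$. Then $D=\{\sigma<\infty,\,B_\sigma=b\}$ has probability $p$. Write $\mu=\Law(X_\sigma;D)$.

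Consider the continuous functions $1\wedge n\dist(\cdot,S\setminus O)$, where $n\ge1$ and $O$ is a finite union of the balls $O_i$. Let $(\varphi_k)_{k\ge1}$ enumerate those with $\mu(\varphi_k)>0$. For bounded Borel $g\ge0$,
\begin{equation}\label{eq:tests}
  \mu(g\varphi_k)\le\eps\mu(\varphi_k)\ \text{ for all }k\qquad\text{implies}\qquad g\le\eps\quad\mu\text{-a.e.},
\end{equation}
since the inequality extends to open sets by monotone convergence and then to Borel sets by outer regularity. As $\sum_{x\in\cA}|x-a|\,\nu(\{x\})<\infty$, we can pick distinct atoms $x_k>c$ such that
\[
  \gamma_k:=\frac{(x_k-a)\,\nu(\{x_k\})}{\eps\,(b-a)\,\mu(\varphi_k)}\le2^{-k},\qquad k\ge1.
\]
We also set $x_0=c$.

\emph{Step 2: The randomized embedding.} On $D$, let $\sigma'$ be the first visit to $\{a,c\}$ after $\sigma$. Let $\Psi$ be the distribution function of $\sigma'-\sigma$ given $D\cap\{B_{\sigma'}=c\}$, which is continuous. Conditionally on this event, $V=\Psi(\sigma'-\sigma)$ is uniform and independent of $\cF_\sigma$. Put $r_k=\sum_{1\le j\le k}\gamma_j\varphi_j(X_\sigma)\le1$ for $0\le k\le\infty$. Let $\kappa=k$ if $r_{k-1}\le V<r_k$ for some $k\ge1$, and $\kappa=0$ if $V\ge r_\infty$. Define
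\[
  \theta=\inf\{t\ge\sigma':\ B_t\in\{a,x_\kappa\}\}.
\]
For $k\ge1$, the strong Markov property shows that on $D$,
\begin{equation}\label{eq:theta}
  P\{B_\theta=x_k\,|\,\cF_\sigma\}=\frac{b-a}{c-a}\,\gamma_k\varphi_k(X_\sigma)\,\frac{c-a}{x_k-a}=\frac{\nu(\{x_k\})\,\varphi_k(X_\sigma)}{\eps\,\mu(\varphi_k)}.
\end{equation}
On $D$, let $\rho=\theta$ if $U\le\eps$ and $\rho=\sigma$ otherwise. The measure $\alpha=\Law(B_\rho;D)$ agrees with $\nu$ at $b$ and at each $x_k$, $k\ge1$. Its remaining mass is at most $\eps$ and lies in $\{a,c\}$. Thus $\alpha\le\nu$, and in particular $B_\theta\1_D\in L^2$. Given $\cF_{\sigma'}$, the time $\theta$ is an exit time from a bounded interval, so that $E[(\theta-\sigma')\1_D]=E[(B_\theta-B_{\sigma'})^2\1_D]<\infty$. By optional stopping $\alpha$ has barycenter $b$, and hence $(\nu-\alpha)/(1-p)$ is a probability with mean $b'$. On $D^c$, we embed this law after time $\sigma$ by an integrable stopping time. This defines $\rho\in\cR(\nu)$.

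\emph{Step 3: The closed set.} Let $\Sigma$ be the closure of the set of all $X_t(\omega)$ such that
\begin{equation}\label{eq:Sigma}
  \omega\in D\text{ and }t\in\{\sigma(\omega),\theta(\omega)\},\qquad\text{or}\qquad\omega\notin D\text{ and }t\ge\sigma(\omega).
\end{equation}
Clearly $\Sigma$ carries $\rho$. We claim that for almost all $\omega\in D$, the only times $t$ with $X_t(\omega)\in\Sigma$ are $\sigma(\omega)$ and $\theta(\omega)$.

Almost surely, immediately after each of the times $\sigma,\sigma',\theta$, the path takes values on both sides of its current level. Almost surely on $\{B_{\sigma'}=c\}$, the variable $V$ differs from all $r_k$, $0\le k\le\infty$, and these are continuous functions of $X_\sigma$. Fix $\omega\in D$ with these properties. Then $D$ is a neighborhood of $\omega$, the times $\sigma,\sigma'$ are continuous at $\omega$, and $B_{\sigma'}$ is constant near $\omega$. If its value is $c$, then $\kappa$ is also constant near $\omega$, and if it is $a$, then $\theta=\sigma'$ near $\omega$. In either case, $\theta$ is continuous at $\omega$.

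Suppose that $X_{t_n}(\omega_n)\to X_t(\omega)$, where $(\omega_n,t_n)$ satisfy~\eqref{eq:Sigma}. That condition involves $\omega_n$ only up to time $t_n$. We may thus continue $\omega_n$ after $t_n$ with the increments of $\omega$ after $t$, and then $\omega_n\to\omega$ in $\Omega$. Consequently $\omega_n\in D$ and $t_n\in\{\sigma(\omega_n),\theta(\omega_n)\}$ for large $n$. The claim follows by continuity.

\emph{Step 4: No non-randomized embedding.} Suppose that $\Sigma$ carries $\tau\in\cT(\nu)$. By Step~3, $\tau\in\{\sigma,\theta\}$ a.s.\ on $D$. As $\{\tau>\sigma\}\in\cF_\sigma$, its indicator is a.s.\ equal to $g(X_\sigma)$ for a Borel function $g:S\to\{0,1\}$. By~\eqref{eq:theta},
\[
  \nu(\{x_k\})\ge P\big(D\cap\{\tau>\sigma,\ B_\theta=x_k\}\big)=\nu(\{x_k\})\,\frac{\mu(g\varphi_k)}{\eps\,\mu(\varphi_k)},\qquad k\ge1.
\]
Now~\eqref{eq:tests} gives $g\le\eps<1$, and so $g=0$ $\mu$-a.e. This means that $\tau=\sigma$ a.s.\ on $D$. But then $P\{B_\tau=b\}\ge p>\nu(\{b\})$, a contradiction. \qed

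\end{document}
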